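\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dx}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{The Price of Self-Consistency:\\[4pt]
Total-Variation Geometry of Martingale Forecasts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A forecaster is self-consistent if its predictive distributions form a
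martingale under its own law. \citet{polson2026} show that this property
does not imply Blackwell admissibility, and note that Ces\`aro optimality
does not require it. In their i.i.d.\ model one forecaster can still have
all three properties. We determine when the separation from Ces\`aro
optimality becomes an incompatibility, and how large it can be, by bounding
the least cumulative log-loss regret of any self-consistent forecaster.

For independent observations on any Polish space, this price lies between
one half and one times the value of a total-variation denoising problem.
Both constants are sharp. Under slow drift the price converges to the
max-divergence length of the path of marginals. A drifting Gaussian mean
costs asymptotically $\sqrt{2\log n}$ per unit of variation.

Over all sources on $m$ letters, the largest price is exactly the logarithm
of an $m$-step Fibonacci number. A stationary source on $m$ letters has a
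self-consistent, Ces\`aro-optimal forecaster if and only if it is
exchangeable. With $k$ unknown change points, self-consistency raises the
minimax regret by $(k/2)\log n+O(1)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A coin is tossed $n$ times, with success probability $0.3$ during the first
half and $0.7$ during the second. The forecaster knows this in advance. If
she must use the posterior predictive of a single prior on i.i.d.\ coins,
her expected log loss exceeds the oracle's by at least $0.082n-1$. Suppose
instead that her forecasts need only be a martingale under her own law. She
may then announce that at half time the bias will move to $0.7$ with
probability $3/7$, and to $0$ otherwise. Her total regret is at most
$\log(7/3)\approx0.847$ nats. We show that no martingale forecaster does
asymptotically better, however it uses the data. Faster change is more
expensive. On the sequence $0101\ldots$, the largest probabilities that a
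martingale forecaster can give to the first $n$ symbols are
$1,\frac12,\frac13,\frac15,\frac18,\ldots$.

The requirement in this example is \emph{self-consistency}, the third
coherence notion of \citet[Definition~4.1]{polson2026}. They prove that it
does not imply Blackwell admissibility (their Theorem~4.4). They also
observe that it is not needed for CApp boundary-feasibility, the convergence
of time-averaged risk to the oracle value (their Proposition~5.8). In their
Bernoulli model these non-implications cannot be strengthened to
incompatibilities, since a smooth full-support prior yields a forecaster
with all three properties. We keep their requirement on the forecaster and
their loss, and let the data come from any source.

\paragraph{Practical motivation: martingales as a design requirement.}
Self-consistent laws are the conditionally identically distributed laws of
\citet{kallenberg1988} and \citet{berti2004}. They underlie martingale
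posteriors \citep{fong2023}, and the martingale property has been used to
test whether language models behave as Bayesians \citep{falck2024}. Much is
known about how a martingale belief can move \emph{under its own law}
\citep{dubins1962,leike2014,augenblick2021}. We know of no earlier
determination of the least loss that the whole class must incur
\emph{under a given source}.

We prove four results.
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=*]
\item \emph{An exact ceiling.} Every forecaster on $m$ letters can be made
self-consistent at a cost of at most $\log N_n$ on each sequence of length
$n$, where $N_n$ is an $m$-step Fibonacci number. No smaller constant works
(Theorem~\ref{thm:fib}).
\item \emph{A variational formula.} For independent data, total-variation
denoising gives the price within a sharp factor of two, for every sample
size and observation space (Theorem~\ref{thm:main}). This is the main
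result. It yields exact asymptotics under slow drift
(Theorems~\ref{thm:slow} and~\ref{thm:gauss}).
\item \emph{A criterion for incompatibility.} We characterize the
finite-alphabet sources for which some self-consistent forecaster is
CApp-feasible (Theorem~\ref{thm:capp}). The only stationary ergodic ones are
i.i.d.
\item \emph{A sharp minimax separation.} Each unknown change point costs a
self-consistent forecaster an extra $\frac12\log n$
(Theorem~\ref{thm:change}).
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:prim} defines the price. Section~\ref{sec:mart} constructs
self-consistent forecasters and proves the ceiling.
Section~\ref{sec:geom} proves the variational formula, and
Section~\ref{sec:sep} the two separations. Section~\ref{sec:lab}
specializes to binary data. Sections~\ref{sec:interp} and~\ref{sec:disc}
give interpretations and open questions.

\section{Primitive Objects}\label{sec:prim}

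Observations $X_1,X_2,\ldots$ take values in a Polish space $\cX$. We write
$X^t=(X_1,\ldots,X_t)$, with $X^0$ empty. Logarithms are natural.

\begin{definition}[Source and forecaster]
A \emph{source} is a law $P$ on $\cX^\infty$, with conditional laws
$\theta_t=P(X_t\in\cdot\mid X^{t-1})$. A \emph{forecaster} is a sequence of
kernels $p_t(\cdot\mid h)$, $h\in\cX^{t-1}$, and $Q$ denotes the law they
generate. Its \emph{two-step forecast} is
\[
 p_t^+(\cdot\mid h)=\int p_{t+1}(\cdot\mid hx)\,p_t(\mathrm dx\mid h).
\]
The same notation applies to the kernels of any other law.
\end{definition}

\begin{definition}[Self-consistency]
A forecaster is \emph{self-consistent}, written $Q\in\cS$, if $p_t^+=p_t$
$Q$-almost surely for all $t\ge1$. Equivalently, under $Q$,
\begin{equation}\label{eq:cid}
 (X^{t-1},X_t)\overset{d}{=}(X^{t-1},X_{t+1})\qquad(t\ge1).
\end{equation}
\end{definition}

This is condition (C3) of \citet{polson2026}, with the initial forecast
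included. Condition~\eqref{eq:cid} is linear in $Q$, so $\cS$ is closed
under countable mixtures. It contains every exchangeable law. By the tower
property,
\begin{equation}\label{eq:future}
 Q(X_s\in\cdot\mid X^{t-1})=p_t\qquad(s\ge t,\ Q\in\cS).
\end{equation}
A law on $\cX^n$ satisfying~\eqref{eq:cid} for $t<n$ extends to a member of
$\cS$ by repeating $X_n$ forever. We use this extension without comment.

\begin{definition}[Regret and price]
The \emph{regret} of $Q$ is its cumulative excess log-loss risk
\[
 K_n(P,Q)=\sum_{t=1}^n\Ebb_P\,\KL(\theta_t\|p_t),
\]
which equals the divergence between the laws of $X^n$ under $P$ and $Q$. The
\emph{price of self-consistency} is
\[
 \Delta_n(P)=\inf_{Q\in\cS}K_n(P,Q).
\]
\end{definition}

The forecaster in this infimum may depend on $P$ and $n$. A lower bound on
$\Delta_n$ therefore applies to every self-consistent learning method.

\begin{definition}[CApp-feasibility]
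A forecaster is \emph{CApp-feasible for $P$} if
$n^{-1}\sum_{t\le n}\KL(\theta_t\|p_t)\to0$ in $P$-probability.
\end{definition}

For i.i.d.\ Bernoulli sources under log loss this is Definition~6.6 of
\citet{polson2026}, taken one parameter at a time.

We use two standard facts. If $Q\ge cR$ as measures on $\cX^n$, then
$K_n(P,Q)\le K_n(P,R)+\log(1/c)$. For probability measures $\mu,\nu$ and
measurable $g\ge0$,
\begin{equation}\label{eq:gibbs}
 \int\log g\dx\mu\le\KL(\mu\|\nu)+\log\int g\dx\nu
\end{equation}
whenever $\KL(\mu\|\nu)$ and $\int g\dx\nu$ are finite.

\section{Martingale Layer}\label{sec:mart}

\subsection{Repairing a forecaster}

A forecaster who expects her forecast to move can become self-consistent by
giving some probability to an offsetting move.

\begin{lemma}[Repair]\label{lem:repair}
Let $R$ have kernels $r_t$, and let $\lambda_t(h)\in(0,1]$ be measurable with
$\lambda_t(h)\,r_t^+(\cdot\mid h)\le r_t(\cdot\mid h)$. Then some $Q\in\cS$
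satisfies, for every $n$,
\[
 Q(\mathrm dx^n)\ge\prod_{t<n}\lambda_t(x^{t-1})\;R(\mathrm dx^n).
\]
\end{lemma}

\begin{proof}
Write $r_t=\lambda_tr_t^++(1-\lambda_t)\nu_t$ with a probability kernel
$\nu_t$. Generate the observations with a hidden state, initially
\emph{live}. In a live round $t$ with history $h$, draw $X_t$ from
$r_t(\cdot\mid h)$. Independently of $X_t$, stay live with probability
$\lambda_t(h)$. Otherwise \emph{freeze}, and draw all later observations
independently from $\nu_t(\cdot\mid h)$. Let $Q$ be the law of the
observations.

Condition on $X^{t-1}$ and on the hidden states up to the start of round
$t$. If the state is frozen, $X_t$ and $X_{t+1}$ have the same law. If it is
live, $X_t$ has law $r_t$ and $X_{t+1}$ has law
$\lambda_tr_t^++(1-\lambda_t)\nu_t=r_t$. Averaging gives~\eqref{eq:cid}. The
stated lower bound is the contribution of the event that round $n$ is live.
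\end{proof}

\begin{remark}[Origin of the construction]
The one-step splitting is that of \citet{diaconis1982}, who show that one
law is obtainable from another by conditioning on a larger space exactly
when their ratio is bounded. \citet{battiston2025} relax the martingale
identity and study the limits of the relaxed sequences.
Lemma~\ref{lem:repair} restores the identity and records the cost.
\end{remark}

\subsection{The largest possible price}

Fix $m\ge2$. Put $N_i=0$ for $i<0$, $N_0=1$, and
$N_i=N_{i-1}+\cdots+N_{i-m}$ for $i\ge1$. This nondecreasing sequence counts
compositions of $i$ into parts at most $m$, so $N_n\le2^{n-1}$ for $n\ge1$.

\begin{theorem}[Fibonacci ceiling]\label{thm:fib}
Let $|\cX|=m$ and $n\ge1$. For every source $P$ there is $Q\in\cS$ with
$Q(x^n)\ge P(x^n)/N_n$ for all $x^n$. Moreover,
\[
 \max_P\Delta_n(P)=\log N_n,
\]
and the maximum is attained by the deterministic source that cycles through
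the alphabet.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Since $\cS$ is convex, it suffices to treat a point mass
at $x^n$. Let $T_t(a)$ be the first $s\in\{t,\ldots,n\}$ with $x_s=a$. Put
$\ell_t(a)=N_{n-T_t(a)}/N_n$, or $0$ if there is no such $s$. Write
$|\cdot|$ for total mass. Distinct letters have distinct times $T_t(a)$, so
\[
 |\ell_t|\le\frac{N_{n-t+1}}{N_n},\qquad
 \ell_t(x_t)=\frac{N_{n-t}}{N_n},\qquad \ell_{t+1}\le\ell_t.
\]
Choose a vector $w_1\ge\ell_1$ with $|w_1|=1$. Given $w_t\ge\ell_t$ with
$t<n$, we have $|\ell_{t+1}|\le w_t(x_t)\le|w_t|$. Hence there is $w_{t+1}$
with $\ell_{t+1}\le w_{t+1}\le w_t$ and $|w_{t+1}|=w_t(x_t)$.

While the data agree with $x$, forecast $q_t=w_t/|w_t|$. Then
$q_t(x_t)q_{t+1}=w_{t+1}/|w_t|\le q_t$. If the first disagreement occurs in
round $t<n$, use in all later rounds the fixed forecast
\[
 \frac{q_t-q_t(x_t)q_{t+1}}{1-q_t(x_t)}.
\]
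(If $q_t(x_t)=1$ this branch has probability zero.) This forecaster is
self-consistent up to time $n$, and
$Q(x^n)=\prod_tw_t(x_t)/|w_t|=w_n(x_n)\ge1/N_n$.

\emph{Lower bound.} Let $x$ be cyclic, let $Q\in\cS$, and put
$c_t=Q(X^t=x^t)$. For $1\le j\le\min(m,n-t)$, equation~\eqref{eq:future}
gives
\[
 Q(X^t=x^t,\,X_{t+1}=x_{t+j})=Q(X^t=x^t,\,X_{t+j}=x_{t+j})\ge c_{t+j}.
\]
The letters $x_{t+j}$ are distinct, so $c_t\ge\sum_jc_{t+j}$. By induction
$c_{n-i}\ge N_ic_n$. Since $c_0=1$, we get $c_n\le1/N_n$.
\end{proof}

\section{Geometry of Self-Consistency}\label{sec:geom}

In this section the observations are independent, so the laws $\theta_t$
are not random. The space $\cX$ is again any Polish space.

\subsection{The variational formula}

The \emph{max-divergence} is $D_\infty(\mu\|\nu)=\log\inf\{c:\mu\le c\nu\}$.
It satisfies the triangle inequality. It is jointly lower semicontinuous
under weak convergence, because the inequality $\mu\le c\nu$ passes to weak
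limits.

\begin{definition}[Fit and variation]
For a sequence $u=(u_1,\ldots,u_n)$ of probability measures on $\cX$, put
\[
 F(u)=\sum_{t=1}^n\KL(\theta_t\|u_t),\qquad
 V(u)=\sum_{t=1}^{n-1}D_\infty(u_{t+1}\|u_t),
\]
and let $\Phi_n(P)=\inf_u\{F(u)+V(u)\}$.
\end{definition}

This is total-variation denoising \citep{rudin1992}, with the squared error
replaced by $\KL$ and the absolute increments by $D_\infty$.

\paragraph{Intuition for Theorem~\ref{thm:main}.}
The upper bound follows a smoothed path $u$ and pays $V(u)$ to repair it.
The lower bound must show that reacting to the data cannot help much. We
replace each random forecast by its geometric mean under the source. The
martingale identity then limits the movement of this mean in each round by
the regret incurred in that round.

\begin{theorem}[Price of self-consistency]\label{thm:main}
For every independent source and every $n$,
\begin{equation}\label{eq:sandwich}
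 \inf_u\max\{F(u),V(u)\}\;\le\;\Delta_n(P)\;\le\;\inf_u\{F(u)+V(u)\}.
\end{equation}
In particular $\frac12\Phi_n(P)\le\Delta_n(P)\le\Phi_n(P)$. Neither constant
can be improved, even for binary data.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $V(u)<\infty$, and set $u_t=u_n$ for $t>n$. Apply
Lemma~\ref{lem:repair} to $P_u=\bigotimes_tu_t$ with
$\lambda_t=\exp\{-D_\infty(u_{t+1}\|u_t)\}$. It gives $Q_u\in\cS$ with
\begin{equation}\label{eq:Qu}
 Q_u\ge e^{-V(u)}P_u\quad\text{on }\cX^n.
\end{equation}
Hence $K_n(P,Q_u)\le F(u)+V(u)$.

\emph{Lower bound: the fit.} Fix $Q\in\cS$ with $K=K_n(P,Q)<\infty$, and put
$d_t=\Ebb_P\KL(\theta_t\|p_t)$, so that $K=\sum_td_t$. Let
$\mu=\sum_{t\le n}\theta_t$ and $f_t=\mathrm d\theta_t/\mathrm d\mu$. Let
$g_t(h,a)$ be a jointly measurable density of the $\mu$-absolutely
continuous part of $p_t(\cdot\mid h)$. Define
\[
 v_t(a)=\exp\bigl\{\Ebb_P\log g_t(X^{t-1},a)\bigr\},\qquad
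 Z_t=\int v_t\dx\mu.
\]
We have $\int\Ebb_Pg_t\dx\mu\le1$. So the expectation in the exponent exists
in $[-\infty,\infty)$ for $\mu$-almost every $a$, and Jensen's inequality
gives $Z_t\le1$.

The negative part of $\log(f_t/g_t)$ is at most $g_t/f_t$, which is
integrable under $P\otimes\theta_t$. Because $\theta_t$ is not random,
Fubini's theorem gives $d_t=\int\log(f_t/v_t)\dx\theta_t$. In particular
$Z_t>0$. Let $u_t$ have density $v_t/Z_t$. Then
\begin{equation}\label{eq:fit}
 0\le\KL(\theta_t\|u_t)=d_t+\log Z_t\le d_t,
\end{equation}
and so $F(u)\le K$.

\emph{Lower bound: the variation.} Fix $t<n$. Since $K<\infty$, we have
$P\ll Q$ on $\cX^n$, so $p_t^+=p_t$ at $P$-almost every $h$. At such an $h$,
the measure with $\mu$-density $\int g_{t+1}(hx,\cdot)\,p_t(\mathrm dx\mid h)$
is at most $p_t^+(\cdot\mid h)=p_t(\cdot\mid h)$. Therefore, for
$P\otimes\mu$-almost every $(h,a)$,
\[
 \int g_{t+1}(hx,a)\,p_t(\mathrm dx\mid h)\le g_t(h,a).
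\]
By~\eqref{eq:gibbs},
\[
 \int\log g_{t+1}(hx,a)\,\theta_t(\mathrm dx)
 \le\KL\bigl(\theta_t\|p_t(\cdot\mid h)\bigr)+\log g_t(h,a).
\]
Integrating over $h$ gives $v_{t+1}\le e^{d_t}v_t$ $\mu$-almost everywhere.
Thus $D_\infty(u_{t+1}\|u_t)\le d_t+\log Z_t-\log Z_{t+1}$, and
\[
 V(u)\le\sum_{t<n}d_t+\log Z_1-\log Z_n\le K.
\]
The last step uses $Z_1\le1$ and $-\log Z_n\le d_n$, from~\eqref{eq:fit}.
This proves~\eqref{eq:sandwich}.

\emph{Sharpness.} For $n=2$ and the deterministic binary source $01$,
Theorem~\ref{thm:fib} gives $\Delta_2=\log2$. On the other hand,
$V(u)\ge\log\{u_2(1)/u_1(1)\}$ gives
$F(u)+V(u)\ge-\log\{u_1(0)u_1(1)\}\ge\log4$. So $\frac12$ is attained. For
the coin of Section~\ref{sec:intro}, $\Phi_n\le\log(7/3)$, while
Theorem~\ref{thm:slow} below, whose proof uses only~\eqref{eq:sandwich},
gives $\Delta_n\to\log(7/3)$.
\end{proof}

\begin{remark}[The geometric mean]
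The identity in~\eqref{eq:fit} is the bias--variance decomposition for log
loss of \citet{heskes1998}. The additional fact here is that
self-consistency bounds the variation of the same geometric mean.
\end{remark}

\subsection{Slow drift}

Call a path on $[0,1]$ \emph{regular} if at each point it is continuous from
at least one side (from the right at $0$, from the left at $1$). For a path
$\vartheta$ of probability measures, continuity means weak continuity, and
its \emph{length} is
\[
 L(\vartheta)=\sup_{0\le s_0<\cdots<s_J\le1}\;
 \sum_{j<J}D_\infty\bigl(\vartheta(s_{j+1})\|\vartheta(s_j)\bigr)
 \in[0,\infty].
\]

\begin{theorem}[The limiting price is a length]\label{thm:slow}
Let $\vartheta$ be regular, and let $P_n$ be independent with
$\theta_t=\vartheta(t/n)$ for $t\le n$. Then $\Delta_n(P_n)\le L(\vartheta)$
for every $n$, and $\Delta_n(P_n)\to L(\vartheta)$.
\end{theorem}

\begin{proof}
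For the upper bound take $u_t=\theta_t$ in~\eqref{eq:sandwich}. Now suppose
$\Delta_n(P_n)<c<\infty$ along a subsequence. For those $n$ choose $u$ with
$F(u),V(u)\le c$. Fix $s_0<\cdots<s_J$ and put $w=\lfloor\sqrt n\rfloor$.
Among the $w$ indices next to $ns_j$ on a side of continuity, choose $t_j$
with
\begin{equation}\label{eq:select}
 \KL(\theta_{t_j}\|u_{t_j})\le F(u)/w.
\end{equation}
Since $w=o(n)$, eventually $t_0<\cdots<t_J$, and
$\theta_{t_j}\to\vartheta(s_j)$. By Pinsker's inequality
$u_{t_j}\to\vartheta(s_j)$ as well. The triangle inequality gives
$\sum_jD_\infty(u_{t_{j+1}}\|u_{t_j})\le c$. Lower semicontinuity, followed
by the supremum over partitions, gives $L(\vartheta)\le c$.
\end{proof}

Distinct Gaussian translates have infinite max-divergence, so even one shift
of a normal mean has unbounded price. The variational formula gives its
exact growth.

\begin{theorem}[Gaussian drift]\label{thm:gauss}
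Let $f:[0,1]\to\mathbb R$ be regular with finite total variation
$\mathrm{TV}(f)$. Let $P_n$ be independent with $\theta_t=N(f(t/n),1)$ for
$t\le n$. Then
\[
 \Delta_n(P_n)=\bigl(\mathrm{TV}(f)+o(1)\bigr)\sqrt{2\log n}.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $n\ge2$ and $b=\sqrt{2\log n}$. Let $\rho$ be Huber's
function, equal to $z^2/2$ for $|z|\le b$ and to $b|z|-b^2/2$ otherwise. Give
$u_t$ the density proportional to $e^{-\rho(x-f(t/n))}$. The normalizing
constant is at most $\sqrt{2\pi}+2/(nb)$, and $\rho(z)\le z^2/2$. Hence
$F(u)\le2/(b\sqrt{2\pi})\le1$. Since $\rho$ is $b$-Lipschitz,
$V(u)\le b\,\mathrm{TV}(f)$.

\emph{Lower bound.} By~\eqref{eq:sandwich}, choose $u$ with
$F(u),V(u)\le\Delta_n(P_n)+1=O(\sqrt{\log n})$. Fix $\epsilon\in(0,1)$ and
$s_0<\cdots<s_J$. Choose $t_j$ as in~\eqref{eq:select}, now with
$w=\lfloor n^{1-\epsilon/2}\rfloor$. Then $y_j=f(t_j/n)\to f(s_j)$.

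Put $\beta=\sqrt{2(1-\epsilon)\log n}$ and $A_\pm=\{x:\pm x>\beta\}$. The
Gaussian tail estimate gives
\[
 \log\theta_{t_j}(A_\pm)=-\beta^2/2\pm\beta y_j-\log\beta+O(1),
\]
so $\theta_{t_j}(A_\pm)=n^{-1+\epsilon+o(1)}$. Squared Hellinger distance is
at most $\KL$, whence
\[
 \Bigl(\sqrt{\theta_{t_j}(A_\pm)}-\sqrt{u_{t_j}(A_\pm)}\Bigr)^2
 \le n^{-1+\epsilon/2+o(1)}.
\]
Thus $u_{t_j}(A_\pm)/\theta_{t_j}(A_\pm)\to1$. Evaluating the ratio
$u_{t_{j+1}}/u_{t_j}$ on $A_+$ and on $A_-$ gives
$D_\infty(u_{t_{j+1}}\|u_{t_j})\ge\beta|y_{j+1}-y_j|-O(1)$. Therefore
\[
 \liminf_n\frac{\Delta_n(P_n)}{\sqrt{2\log n}}
 \ge\sqrt{1-\epsilon}\,\sum_{j<J}|f(s_{j+1})-f(s_j)|.
\]
Let $\epsilon\downarrow0$ and take the supremum over partitions.
\end{proof}

\section{Criterion Separation}\label{sec:sep}

We now compare self-consistency with two optimality criteria. Throughout
this section $\cX=\{1,\ldots,m\}$ with $m\ge2$.

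\subsection{Compatibility with Ces\`aro optimality}

For an arbitrary source, define its \emph{defect} in round $t$ by
\[
 \delta_t(P)=\Ebb_P\|\theta_t^+-\theta_t\|_1.
\]
This is the $\ell^1$ distance between the laws under $P$ of the two sides
of~\eqref{eq:cid}.

\begin{theorem}[Compatibility criterion]\label{thm:capp}
For every source, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item some self-consistent forecaster is CApp-feasible for $P$;
\item $n^{-1}\sum_{t<n}\delta_t(P)\to0$;
\item $\Delta_n(P)=o(n)$.
\end{enumerate}
Moreover, $\Delta_n(P)\ge\bigl(\sum_{t<n}\delta_t(P)\bigr)^2/(18n)$.
\end{theorem}

\begin{proof}
Let $Q\in\cS$ with $P\ll Q$ on $\cX^n$, and put
$\epsilon_t=\Ebb_P\|\theta_t-p_t\|_1$. For $t<n$, at every history $h$ of
positive $P$-probability, the identity $p_t^+=p_t$ gives
\begin{align*}
 \theta_t^+-\theta_t
 ={}&\sum_x\theta_t(x)\{\theta_{t+1}(\cdot\mid hx)-p_{t+1}(\cdot\mid hx)\}\\
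 &+\sum_x\{\theta_t(x)-p_t(x)\}\,p_{t+1}(\cdot\mid hx)+(p_t-\theta_t).
\end{align*}
Thus $\delta_t\le\epsilon_{t+1}+2\epsilon_t$. By the Pinsker and
Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:defect}
 \sum_{t<n}\delta_t\le3\sum_{t\le n}\epsilon_t\le3\sqrt{2nK_n(P,Q)}.
\end{equation}
This proves the last assertion and (iii)$\Rightarrow$(ii).

\emph{(i)$\Rightarrow$(ii).} If a history had positive $P$-probability and
zero $Q$-probability, the sum defining CApp-feasibility would be infinite on
all its continuations. So $P\ll Q$ on every $\cX^n$. The averages
$n^{-1}\sum_{t\le n}\|\theta_t-p_t\|_1$ are bounded, and tend to zero in
probability by Pinsker's inequality. Their expectations therefore tend to
zero, and~\eqref{eq:defect} gives (ii).

\emph{(ii)$\Rightarrow$(iii).} Fix a block length $b$. On the simplex of laws
$P'$ on $\cX^b$, the function $\Delta_b$ is at most $b\log m$. It is upper
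semicontinuous, since mixing with the uniform law lets us restrict the
infimum to strictly positive $Q$. The continuous function
$\sum_{t<b}\delta_t(P')$ vanishes only at self-consistent laws, so it is
bounded away from zero on the compact set $\{\Delta_b\ge1\}$. Hence there is
a constant $C_b$ with
\[
 \Delta_b(P')\le1+C_b\sum_{t<b}\delta_t(P')\qquad\text{for all }P'.
\]

Cut time into blocks of length $b$. For each history $h$ at the start of a
block, let $P_h$ be the conditional law of that block (arbitrary if
$P(h)=0$). Choose $Q_h\in\cS$ with $K_b(P_h,Q_h)\le\Delta_b(P_h)+1$. Modify
$Q_h$ by replacing each symbol, independently with probability $1/(b+1)$, by
a uniform symbol. The resulting law $\tilde Q_h$ still
satisfies~\eqref{eq:cid}. It is at least $Q_h/e$ on $\cX^b$, and all its
forecast probabilities are at least $\lambda=1/(m(b+1))$.

Let $R$ use $\tilde Q_h$ in the block following $h$. Apply
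Lemma~\ref{lem:repair} with $\lambda_t=\lambda$ when $b$ divides $t$ and
$\lambda_t=1$ otherwise. Averaging $\delta_t(P_h)$ over histories of length
$ib$ gives $\delta_{ib+t}(P)$. Therefore
\[
 \Delta_{jb}(P)\le j\{3+\log(m(b+1))\}+C_b\sum_{t<jb}\delta_t(P).
\]
Since $\Delta_n$ is nondecreasing in $n$, (ii) gives
$\limsup_n\Delta_n/n\le\{3+\log(m(b+1))\}/b$. Let $b\to\infty$.

\emph{(iii)$\Rightarrow$(i).} Choose $Q_n\in\cS$ with
$K_n(P,Q_n)\le\Delta_n(P)+1$. The mixture $Q=\sum_nQ_n/(n(n+1))$ lies in
$\cS$ and has $K_n(P,Q)=o(n)$. Markov's inequality gives (i).
\end{proof}

\begin{corollary}[Stationary sources]\label{cor:stat}
If $P$ is exchangeable, then $\Delta_n(P)=0$. If $P$ is stationary and not
exchangeable, then $\liminf_n\Delta_n(P)/n>0$, and no self-consistent
forecaster is CApp-feasible for $P$.
\end{corollary}

\begin{proof}
In the first case take $Q=P$. In the second, delete the first coordinate
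from the two laws defining $\delta_{t+1}$. Stationarity then gives
$\delta_t\le\delta_{t+1}$. A stationary law satisfying~\eqref{eq:cid} is
exchangeable \citep{kallenberg1988,berti2004}, so some $\delta_t$ is
positive. Apply Theorem~\ref{thm:capp}.
\end{proof}

\subsection{Minimax regret with unknown change points}

Let $\cP_{n,k}$ be the class of independent laws on $\cX^n$ with
$\theta_{t+1}\ne\theta_t$ for at most $k$ values of $t$. Without constraints
on the forecaster, each change point costs $\log n$ and each free
probability costs $\frac12\log n$ \citep{merhav1993,shamir1999}. The
coefficient of $\log n$ is thus
\[
 \alpha=k+\tfrac12(k+1)(m-1).
\]

\paragraph{Intuition for Theorem~\ref{thm:change}.}
Let one letter be absent before a change and common after it. The source has
one parameter fewer, which saves $\frac12\log n$. But the forecast of that
letter must rise from order $1/n$ to order one, and a martingale pays
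$\log n$ for this. The proof shows that the payment is additional to the
cost of locating the change.

\begin{theorem}[Half a logarithm per change]\label{thm:change}
For fixed $m\ge2$ and $k\ge1$,
\begin{align}
 \inf_{Q}\ \sup_{P\in\cP_{n,k}}K_n(P,Q)&=\alpha\log n+O(1),\label{eq:free}\\
 \inf_{Q\in\cS}\ \sup_{P\in\cP_{n,k}}K_n(P,Q)
   &=\Bigl(\alpha+\frac k2\Bigr)\log n+O(1).\label{eq:constrained}
\end{align}
\end{theorem}

The new statement is~\eqref{eq:constrained}. We carry the classical
case~\eqref{eq:free} through the proof so that the two can be compared to
within $O(1)$.

\begin{proof}
Constants may depend on $m$ and $k$, and $n\ge m$ is large.

\smallskip\noindent\emph{Step 1: a grid.} Let $I$ be the set of positive
integer vectors $i=(i_1,\ldots,i_m)$ with
$\sqrt n<\|i\|_2\le\sqrt n+\sqrt m$. Let $G$ consist of the distributions
$v(a)=i_a^2/\|i\|_2^2$ for $i\in I$.

Given a distribution $\theta$, take $i_a=\lfloor\sqrt{n\theta(a)}\rfloor+1$.
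Then $i\in I$. The vector $\sqrt v$ is the projection of $i/\sqrt n$ onto the
unit ball, so $\|\sqrt v-\sqrt\theta\|_2^2\le m/n$. Also
$\theta(a)/v(a)\le\|i\|_2^2/n\le4$. Therefore
\begin{equation}\label{eq:grid}
 \KL(\theta\|v)\le\sum_a\frac{(\theta(a)-v(a))^2}{v(a)}\le\frac{9m}n.
\end{equation}

A largest coordinate of $i\in I$ is at least $\sqrt{n/m}$. Given the other
coordinates, its square lies in an interval of length $O(\sqrt n)$, so it
has $O(1)$ possible values. Hence $|G|=O(n^{(m-1)/2})$. Likewise, uniformly
in $j$, only $O(n^{(m-2)/2})$ vectors have smallest coordinate $j$. For these
vectors $1/\min_av(a)\le4n/j^2$. Summing over $j$ gives
\begin{equation}\label{eq:count}
 \sum_{v\in G}\frac1{\min_av(a)}=O(n^{m/2}).
\end{equation}

\smallskip\noindent\emph{Step 2: upper bounds.} Let $U$ be the set of
sequences in $G^n$ with at most $k$ changes. By~\eqref{eq:grid}, each
$P\in\cP_{n,k}$ has some $u\in U$ with $K_n(P,P_u)\le9m$. Since
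$|U|\le n^k|G|^{k+1}=O(n^\alpha)$, the uniform mixture of the laws $P_u$
gives the upper bound in~\eqref{eq:free}.

For~\eqref{eq:constrained}, take $Q_u$ from~\eqref{eq:Qu} and put
\[
 W=\sum_{u\in U}e^{V(u)},\qquad Q=\frac1W\sum_{u\in U}e^{V(u)}Q_u\in\cS.
\]
Then $Q\ge P_u/W$ for every $u\in U$, so the regret is at most $\log W+9m$.
Since $e^{D_\infty(v'\|v)}\le1/\min_av(a)$, estimate~\eqref{eq:count} gives
\[
 W\le n^k\,|G|\,O(n^{mk/2})=O(n^{\alpha+k/2}).
\]

\smallskip\noindent\emph{Step 3: two priors.} Put
$w=\lfloor n/(3k+3)\rfloor$. Divide the first $(3k+3)w$ rounds into
consecutive windows $A_0,B_0,C_0,\ldots,A_k,B_k,C_k$ of length $w$. Let
$a_j=1$ for even $j$ and $a_j=2$ for odd $j$. Let $\Gamma$ be the set of
multiples of $n^{-1/2}$ in $[0,1/(4m)]$.

Draw a source with segments $0,\ldots,k$ by the following independent
choices. For $j<k$, the first round $T_j$ of segment $j+1$ is uniform on
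$C_j$. In segment $j$, each letter other than $a_{j+1}$ has a probability
drawn uniformly from $\Gamma$. The letter $a_{j+1}$ receives the remaining
mass, which is at least $3/4$. This first prior has $d=(k+1)(m-1)$ free
probabilities. The second prior is the same, except that $a_j$ has
probability zero in segment $j$ for each $j<k$. It has $d=(k+1)(m-1)-k$.

For either prior, let $\omega$ be the integer vector listing the times $T_j$
and the free probabilities multiplied by $\sqrt n$. Its entropy is
$(k+d/2)\log n+O(1)$.

Each coordinate of $\omega$ has an integer estimator with bounded mean
absolute error. For a probability in segment $j$, round $\sqrt n$ times the
relative frequency in $A_j$. For $T_j$, take a minimizer $\hat T_j$ over
$s\in C_j$ of
\[
 \sum_{t\in C_j,\;t<s}\bigl(\mathbf 1\{X_t=a_j\}-\tfrac12\bigr).
\]
Within $C_j$, the letter $a_j$ has probability at most $1/4$ before $T_j$ and
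at least $3/4$ from $T_j$ on. By Hoeffding's inequality, the event
$\hat T_j=T_j+r$ has probability at most $e^{-|r|/8}$.

Integer variables with bounded mean absolute value have bounded entropy. So
the conditional entropy of $\omega$ given $X^n$ is $O(1)$. Writing $\bar P$
for the mixture of the sources $P_\omega$, we obtain for every $Q$
\begin{equation}\label{eq:info}
\begin{split}
 \Ebb_\omega K_n(P_\omega,Q)&=\mathrm I(\omega;X^n)+K_n(\bar P,Q)\\
 &\ge(k+d/2)\log n-O(1)+K_n(\bar P,Q),
\end{split}
\end{equation}
where $\mathrm I$ is mutual information. The first prior has $k+d/2=\alpha$,
which proves~\eqref{eq:free}. The second has $k+d/2=\alpha-k/2$. It remains
to show, for the second prior, that $K_n(\bar P,Q)\ge k\log n-O(1)$
uniformly over $Q\in\cS$.

\smallskip\noindent\emph{Step 4: the martingale penalty.} For $j<k$ put
\[
 Y_j=\mathbf 1\{a_j\text{ does not occur in }B_j\}\cdot
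 \#\{t\in A_{j+1}:X_t=a_j\}.
\]
Fix $Q\in\cS$ and condition on all observations before $B_j$. Pair the rounds
$t\in A_{j+1}$ bijectively with the rounds $r\in B_j$. Let $H_r$ be the event
that $a_j$ does not occur in $B_j$ before round $r$. By~\eqref{eq:future},
the conditional probabilities satisfy
\[
 Q(a_j\text{ absent from }B_j,\,X_t=a_j)
 \le Q(H_r,\,X_t=a_j)=Q(H_r,\,X_r=a_j).
\]
The events on the right are disjoint, so $Y_j$ has conditional mean at most
one. The variables $Y_0,\ldots,Y_{j-1}$ are determined before $B_j$. Hence
$E=\prod_{j<k}\{(1+Y_j)/2\}$ satisfies $\Ebb_QE\le1$.

Under each $P_\omega$ of the second prior, $Y_j$ is binomial with $w$ trials
and success probability $\pi\ge3/4$. Thus
$\Ebb(1+Y_j)^{-1}\le1/((w+1)\pi)$, and Jensen's inequality gives
$\Ebb\log(1+Y_j)\ge\log(3(w+1)/4)$. By~\eqref{eq:gibbs},
\[
 K_n(\bar P,Q)\ge\Ebb_{\bar P}\log E\ge k\log\frac{3(w+1)}8=k\log n-O(1).
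\]
Substitution in~\eqref{eq:info} completes the proof.
\end{proof}

\begin{remark}[Scope of Theorem~\ref{thm:change}]
The extra term comes from rare letters. If all probabilities are at least
$\eta$, then $V(\theta)\le k\log(1/\eta)$. By~\eqref{eq:Qu}, any finite
mixture of such sources can be made self-consistent at that constant cost.
Knowledge of $n$ is inessential to first order: mixing the forecasters for
horizons $2^j$ with weights $1/(j(j+1))$ adds $O(\log\log n)$.
\end{remark}

\section{Bernoulli Laboratory}\label{sec:lab}

For independent binary data, identify $\theta_t$ with its success
probability. The ordinary denoising functional is
\[
 J_n(\theta)=\min_{u\in\mathbb R^n}
 \Bigl\{\sum_{t\le n}(\theta_t-u_t)^2+\sum_{t<n}|u_{t+1}-u_t|\Bigr\}.
\]

\begin{corollary}[Binary drift]\label{cor:binary}
Let $0<\eta\le\frac12$ and $\theta_t\in[\eta,1-\eta]$ for all $t$. Then
\[
 \tfrac12J_n(\theta)\le\Delta_n(P)\le\frac{J_n(\theta)}{\eta(1-\eta)}.
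\]
Some $Q\in\cS$ has $\sup_nK_n(P,Q)<\infty$ if and only if $(\theta_t)$ is the
sum of a square-summable sequence and a sequence of bounded variation.
\end{corollary}

\begin{proof}
For Bernoulli laws, $\KL(a\|b)\ge(a-b)^2$ and $D_\infty(a\|b)\ge|a-b|$. The
reverse inequalities hold with the factor $1/(\eta(1-\eta))$ when
$b\in[\eta,1-\eta]$. Clipping $u$ to this interval increases neither term of
$J_n$. The display follows from Theorem~\ref{thm:main}.

If the regret is bounded, so is $J_n$. A coordinatewise limit of clipped
minimizers along a subsequence gives the decomposition. Conversely, clip the
part of bounded variation and apply Lemma~\ref{lem:repair} to the resulting
infinite product law.
\end{proof}

\begin{example}[Seasonal bias]\label{ex:season}
Let $\theta_t$ alternate between $\frac12+A$ and $\frac12-A$ every $\ell$
rounds, where $0<A\le\frac14$ and $2\ell$ divides $n$. Then
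$\Delta_n\asymp n\min(A^2,A/\ell)$, with absolute constants. For the upper
bound take $u\equiv\frac12$ or $u=\theta$. For the lower bound consider one
period. Either $u$ varies by at least $A$ within it, or each of its $\ell$
pairs $(t,t+\ell)$ contributes at least $A^2/2$ to the squared error.
\end{example}

\begin{remark}[Comparison with a single prior]\label{rem:bayes}
Let $\bar\theta=n^{-1}\sum_t\theta_t\in(0,1)$ and
$B_n=\sum_t\KL(\theta_t\|\bar\theta)$. The least regret of a mixture of
i.i.d.\ laws lies in $[B_n-1,B_n]$. The point prior at $\bar\theta$ attains
$B_n$. No mixture exceeds the maximum likelihood, whose expected log ratio to
the likelihood at $\bar\theta$ is
\[
 n\,\Ebb_P\KL(\bar X_n\|\bar\theta)
 \le\frac{n\operatorname{Var}(\bar X_n)}{\bar\theta(1-\bar\theta)}\le1.
\]
A single prior on i.i.d.\ coins thus fits a constant to $(\theta_t)$, while a
self-consistent forecaster fits a path and pays for its variation.
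Table~\ref{tab:lab} compares the two.
\end{remark}

\begin{table}[ht]
\centering\small
\caption{Least regret for binary data, up to additive $O(1)$ terms except
where indicated. The source is known in the first three rows, and the last
row is minimax. Here $H$ is binary entropy and $\varphi=(1+\sqrt5)/2$.}
\label{tab:lab}
\begin{tabular}{@{}lccc@{}}
\toprule
Source & Unrestricted & Self-consistent & Mixture of i.i.d.\ laws\\
\midrule
$0.3\to0.7$ at half time & $0$ & $\log\frac73+o(1)$ & $n\{\log2-H(0.3)\}$\\[3pt]
Example~\ref{ex:season} & $0$ & $\asymp n\min(A^2,A/\ell)$
 & $n\{\log2-H(\frac12+A)\}$\\[3pt]
$0101\ldots$ & $0$ & $n\log\varphi$ & $n\log2$\\[3pt]
$k$ unknown changes & $\frac{3k+1}2\log n$ & $\frac{4k+1}2\log n$ & $n\log2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Motivations and Interpretations}\label{sec:interp}

\subsection{Martingale posteriors}
The lower bounds apply to every self-consistent update rule, whatever its
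step sizes or memory. No such rule is Ces\`aro-optimal for a stationary
ergodic finite-state Markov chain that is not i.i.d. Slow drift, by contrast,
can be inexpensive. These statements concern forecasts of the next
observation. Bayesian inference within a Markov or change-point model is
unaffected, since its posterior is a martingale while its one-step forecasts
need not be.

\subsection{Evidence against self-consistency}
On a finite alphabet, the self-consistent laws on $\cX^n$ form a compact
convex null hypothesis. For an alternative $P$ of full support, the duality
of \citet{grunwald2024} identifies $\Delta_n(P)$ with the largest expected
logarithm of an $e$-variable for this null. Our bounds therefore also measure
how much evidence against~\eqref{eq:cid} a single sequence can supply. The
variable $E$ in Step~4 above is an explicit $e$-variable of this kind.

\section{Discussion}\label{sec:disc}

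Among stationary ergodic sources on a finite alphabet, the i.i.d.\ setting of
\citet{polson2026} is the only one in which self-consistency and
CApp-feasibility coexist. For every other such source their separation
becomes an incompatibility with linear regret. Theorem~\ref{thm:fib} limits
any further strengthening: the price never exceeds one bit per round, or
asymptotically $\log\varphi$ nats per round for binary data.

Three questions remain. For a general independent source,
Theorem~\ref{thm:main} determines the price only within a factor of two. For
Markov sources we have bounds on the price per round but no formula.
Theorem~\ref{thm:change} treats a fixed number of changes, and does not give
the sharp constant when $k$ grows with $n$.

\end{document}
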